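# Three Laws of Delay for Online Change Detection with an Uncertain System Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust online change detection (OCD) looks for an attack on a linear system whose states are arbitrary and whose matrix is only known to lie in an uncertainty set. This paper asks which detection delays the choice of that set can produce. Let the matrix vary over time, let the attack keep the signal at distance $\rho$ from all attack-free signals, and let $\gamma$ be the false alarm period. For every semialgebraic uncertainty set satisfying a regularity condition, the minimax delay divided by $\log\gamma$ is
$$\rho^{-\Theta(1)},\qquad e^{\Theta(\log^{3/2}(1/\rho))},\qquad\text{or}\qquad e^{\Theta(\log^{2}(1/\rho))}.$$
A geometric criterion determines which law holds, in every dimension. If the attacked signal stays away from zero and the boundary is analytic, the middle law becomes $\rho^{-\Theta(\sqrt{\log\log(1/\rho)})}$. All these rates occur with three meters and one state, when the uncertainty set is the sum of a disc and a possibly degenerate ellipse.

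## 1. Introduction

An OCD procedure should react quickly to a change and rarely raise a false alarm. Huang et al. (2024) study this task for linear systems with an uncertain matrix, motivated by false data injection in power grids. Their framework lets the user choose the uncertainty set, and their experiments give similar delays for the three sets they try. Their theorems concern the optimization routine inside the detector. They do not address how the chosen set limits the delay of the best possible detector.

One might expect the answer to depend on the smoothness of the set. It depends instead on the equations of its boundary, including their solutions that do not lie on the boundary. The contributions are as follows.

- **Complete Classification:** Exactly three growth laws are possible. The delay is polynomial in $1/\rho$ precisely when one polynomial inequality describes the attack-free signals. It is largest precisely when they have a corner, possibly hidden in a differentiable boundary. Every other set has the exponent $3/2$.
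- **Signals Bounded Away from Zero:** For analytic boundaries that no single polynomial describes, excluding small signals lowers the delay to $\rho^{-\Theta(\sqrt{\log\log(1/\rho)})}\log\gamma$, which is still not polynomial.
- **Matching Detectors:** CUSUM rules attain these rates. Their false alarm guarantee needs no bound on the states.

## 2. Related Work

Lorden (1971) found the optimal delay for known distributions. Robust extensions rest on least favorable distributions (Unnikrishnan et al., 2011; Hou et al., 2023) or on convex sets of means (Cao and Xie, 2017). Ram and Ramdas (2026) treat composite i.i.d. classes. When distributions vary arbitrarily, testing is governed by the smallest divergence between convex hulls (Brandão et al., 2020; Modak et al., 2025). These results do not evaluate that divergence when the alternatives surround the null, as they do here. Our first reduction is the standard duality between close mixtures and separating functions; see Kania et al. (2025) for a recent use of moment matching with imprecise hypotheses.

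Our constructions start from the rational approximation of the sign function by Newman (1964). Beigel et al. (1995) applied it to intersections of halfspaces, and Klivans and Servedio (2008) obtained margins $\rho^{O(\log(1/\rho))}$ for polyhedra. Sherstov (2009) proved that logarithmic degree is needed for the intersection of two majorities. The third law is therefore the expected one for polyhedra, and our contribution there is its exact scope. The idea of pairing a very weak sign approximation with a very accurate one also comes from this literature, in particular from Sherstov's Theorems 1.4 and 1.7.

Exact sign representation of semialgebraic sets is classical. Parity conditions along walls after resolution of singularities appear in Acquistapace et al. (1999); see also McCrory and Parusiński (1997). We borrow these obstructions and determine their quantitative cost. We know of no earlier classification of this kind, or earlier appearance of the two intermediate rates in detection.

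## 3. Problem Statement

We observe
$$y_t=\mu_t+n_t,\qquad \mu_t=H_t\theta_t+a_t\mathbf 1\{t\ge\nu\},$$
where the $n_t$ are i.i.d. $\mathcal N(0,I_M)$. The change time $\nu$ and the sequences $H_t\in\mathcal U\subset\mathbb R^{M\times N}$, $\theta_t\in\mathbb R^N$ and $a_t$ are deterministic and unknown. Huang et al. write one matrix $H$, but their recursion maximizes over it afresh at each step. We accordingly let it vary, and our lower bounds use this freedom.

Before the change, the means form an arbitrary sequence in the cone
$$K=\{H\theta:H\in\mathcal U,\ \theta\in\mathbb R^N\}=-K.$$
An attack that leaves the mean in $K$ cannot be detected. We fix an operating range $0\le r<R<\infty$, and let the post-change means form an arbitrary sequence in
$$A_\rho=\{\mu: r\le|\mu|\le R,\ \operatorname{dist}(\mu,K)\ge\rho\}.$$

For a stopping time $T$, let $\mathrm{FAP}(T)$ be the infimum of $\mathbb E T$ over attack-free sequences. Let $\mathrm{WADD}(T)$ be the supremum, over $\nu$ and all admissible sequences, of
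$$\operatorname{ess\,sup}\mathbb E[(T-\nu+1)^+\mid y_1,\dots,y_{\nu-1}].$$
The *delay coefficient* $\mathsf D(\rho)$ is the lower or upper limit, as $\gamma\to\infty$, of
$$\frac{\inf\{\mathrm{WADD}(T):\mathrm{FAP}(T)\ge\gamma\}}{\log\gamma}.$$
All results hold for both limits.

**Assumption 3.1.** The set $\mathcal U$ is semialgebraic, $K$ is closed, and $\{0\}\ne K\ne\mathbb R^M$. There are $c_0>0$ and a continuous map $v$ from the unit sphere to $\mathbb R^M$ such that the ball $B(x+sv(x),c_0s)$ lies in $K$ for all unit $x\in K$ and $0<s<c_0$.

The last condition says that $K$ can be pushed into its interior. The assumption holds for $\mathcal U=\bar H+\varepsilon\mathcal U_0$ whenever $\bar H$ has rank $N<M$, $\mathcal U_0$ is a semialgebraic convex body with $0$ in its interior, and $\varepsilon$ is small (Appendix A).

Throughout, $L=\log(1/\rho)$ and $\rho$ is small. Positive constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $\rho$.

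## 4. Geometry of the Uncertainty Set

Put $\sigma=-1$ on $K$ and $\sigma=1$ elsewhere. A function $f\not\equiv0$ *describes* $K$ on an open set if $\sigma f\ge0$ there.

**Definition 4.1.** The cone $K$ is *polynomial* if a polynomial describes it on $\mathbb R^M$. It is *analytic* if every nonzero point has a ball around it on which a real-analytic function describes $K$.

**Definition 4.2.** A *corner* of $K$ is a real-analytic map $\Phi$ from a neighborhood of $[-1,1]^2$ to $\mathbb R^M$ with three properties:

- $\Phi(0)\ne0$;
- $\Phi(u)\notin\partial K$ for $u\in[-1,1]^2$ with $u_1u_2\ne0$;
- an odd number of the four open quadrants of the square are mapped into $K$.

An ordinary edge gives a corner. Since $\Phi$ may be degenerate, a continuously differentiable boundary can have one too.

## 5. Detection Method

Write $\|p\|$ for the sum of the absolute values of the coefficients of a polynomial $p$. Call $p\ne0$ a *separator with margin $\delta$* if $p\le0$ on $K$ and $p\ge\delta\|p\|$ on $A_\rho$.

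Fix a real Schwartz function $\psi$ whose Fourier transform equals $e^{|\omega|^2/2}$ near $[-2,2]^M$, and put $b=\int|\psi|\ge1$. The following rule damps a separator at infinity and then removes the bias caused by the noise.

> **Algorithm 1.** Input: a separator $p$ with margin $\delta$, and an integer $n\ge\max(\deg p,R)$.
>
> 1. Set $\displaystyle g(x)=\frac{p(x)}{n^n\|p\|}\prod_{i=1}^M\Big(\frac{\sin(x_i/n)}{x_i/n}\Big)^{2n}$ and $\Delta=\delta n^{-n}(5/6)^{2Mn}$.
> 2. Compute $X_t=\Delta b^{-2}\big((g*\psi)(y_t)-\Delta/2\big)$.
> 3. Update $V_t=\max(V_{t-1},0)+X_t$, starting from $V_0=0$.
> 4. Stop when $V_t\ge\log\gamma$.

The separators are constructed in Appendix D.

## 6. Theoretical Analysis

**Theorem 6.1 (Three laws).** Suppose Assumption 3.1 holds and $r=0$. Exactly one of the following cases occurs.

1. $K$ is polynomial, and $\log\mathsf D(\rho)\asymp L$.
2. $K$ is not polynomial and has no corner, and $\log\mathsf D(\rho)\asymp L^{3/2}$.
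3. $K$ has a corner, and $\log\mathsf D(\rho)\asymp L^2$.

**Theorem 6.2 (Signals bounded away from zero).** Suppose Assumption 3.1 holds and $r>0$. Cases 1 and 3 are unchanged. In case 2,
$$cL\sqrt{\log L}\le\log\mathsf D(\rho)\le CL^{3/2}.$$
If $K$ is in case 2 and is analytic, then
$$\log\mathsf D(\rho)\asymp L\sqrt{\log L}.$$
For $M=3$, every cone in case 2 is analytic.

The classification has an algebraic counterpart. Let $\Omega=\{1/2\le|x|\le2\}$.

**Corollary 6.3.** Under Assumption 3.1, consider polynomials that are negative on $K\cap\Omega$ and positive at all points of $\Omega$ at distance at least $\rho$ from $K$. Their least degree has order $1$, $\sqrt L$ and $L$ in cases 1, 2 and 3, respectively.

The intermediate rates arise as follows. In case 2, some irreducible hypersurface has one piece on $\partial K$ and another piece off it. A separator must change sign across the first piece but not the second. If it has degree $m$ across the hypersurface and degree $n$ along it, this forces $mn\gtrsim L$.

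Each degree across the hypersurface adds about $L$ to $\log\mathsf D$. Each degree along it adds about $L$ when $r=0$, because both pieces reach the origin. For an analytic cone with $r>0$ it adds only about $\log L$. Minimizing $mL+nL$ and $mL+n\log L$ gives the two rates. Complete proofs are in Appendices B–E.

## 7. Examples

Take $M=3$, $N=1$ and $\mathcal U=D_\beta\times\{1\}$. Here $D_\beta$ is the Minkowski sum of the unit disc and a centered filled ellipse with semi-axes $1$ and $\beta$. It models an elliptical estimation error together with an isotropic drift.

| Ellipse | Boundary of $D_\beta$ | Order of $\log\mathsf D$, $r=0$ | Order of $\log\mathsf D$, $r>0$ |
|---|---|---|---|
| $\beta=1$ | circle | $L$ | $L$ |
| $0<\beta<1$ | analytic oval | $L^{3/2}$ | $L\sqrt{\log L}$ |
| $\beta=0$ | $C^1$ stadium | $L^2$ | $L^2$ |

Thus an arbitrarily small eccentricity destroys polynomial delay, although the boundary stays analytic and strictly convex.

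For general $N<M$, the spectral ball $\|H-\bar H\|_2\le\varepsilon$ is in case 1 whenever $\varepsilon$ is small. Appendix A verifies these claims.

## 8. Conclusion

Regular semialgebraic uncertainty sets give exactly three laws of delay, distinguished by polynomial descriptions and corners. The results are asymptotic, with $\gamma\to\infty$ before $\rho\to0$, and the upper bounds assume a bounded post-change signal. Theorem 6.1 covers every dimension. Theorem 6.2 leaves a gap for $M\ge4$ when $K$ has no corner but is not analytic.

## Appendix A. Verification of the Examples

**Small convex uncertainty.** For small $\varepsilon$, the matrices in $\bar H+\varepsilon\mathcal U_0$ have singular values bounded above and below. Hence $K$ is closed, and it is a proper cone around the column space of $\bar H$.

Take $v(x)=-(I-\bar H\bar H^+)x$. Let $x=(\bar H+\varepsilon W)\theta$ be a unit vector with $W\in\mathcal U_0$, and let $|e|\le c_0s$. With $\theta'=\theta+s\varepsilon\bar H^+W\theta$,
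$$x+sv(x)+e=(\bar H+\varepsilon(1-s)W)\theta'+e',\qquad |e'|\le s(c_0+C\varepsilon^2).$$
This equals $(\bar H+\varepsilon((1-s)W+sW'))\theta'$ for $W'=e'\theta'^T/(s\varepsilon|\theta'|^2)$. If $\varepsilon$ and $c_0/\varepsilon$ are small, then $W'\in\mathcal U_0$. Convexity gives Assumption 3.1.

For the spectral ball, $x\in K$ if and only if $\min_\theta(|x-\bar H\theta|^2-\varepsilon^2|\theta|^2)\le0$. This minimum is a quadratic form in $x$, so $K$ is polynomial.

**The sets $D_\beta$.** Assumption 3.1 holds with $v(x)=(0,0,x_3)$, because each half of $K$ is a convex cone with its axis in its interior. For $\beta=1$, $K$ is a quadric cone.

For $0<\beta<1$, put
$$\Gamma_\pm(\phi)=(\cos\phi,\sin\phi)\pm\frac{(\cos\phi,\beta^2\sin\phi)}{\sqrt{\cos^2\phi+\beta^2\sin^2\phi}}.$$
The curve $\Gamma_+$ is a regular analytic parametrization of $\partial D_\beta$, so $K$ is analytic. It has no corner, since Lemmas C.4 and D.5 would otherwise contradict each other.

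The nonconstant curve $\Gamma_-$ lies in the interior of $D_\beta$, because its two summands have opposite outer normals. Continuing $\phi$ around a simple complex zero of the radicand turns $\Gamma_+$ into $\Gamma_-$. Both curves therefore lie on one irreducible algebraic curve. A polynomial describing $K$, restricted to a generic horizontal plane, would vanish on that curve to odd order because of $\Gamma_+$, and to even order because of $\Gamma_-$. So $K$ is not polynomial.

For $\beta=0$ and small $\varepsilon$, take $\Phi(u)=(1+\varepsilon u_1,\,-1+\varepsilon^4u_1^4u_2,\,1)$. The quadrant $u_1<0<u_2$ maps into the interior of $K$, and the other three map outside $K$. This is a corner.

## Appendix B. Results Used from the Literature

**(F1)** (Lorden, 1971.) For independent observations with density $q_0$ before the change and $q_1$ after it, where $0<\mathrm{KL}(q_1\|q_0)<\infty$, the optimal worst-case delay is asymptotic to $\log\gamma/\mathrm{KL}(q_1\|q_0)$.

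**(F2)** (Sadullaev, 1982.) Let $W\subset\mathbb C^M$ be an irreducible algebraic variety. Let $E,E'\subset W$ be compact, with $E$ not pluripolar in $W$. Then $\sup_{E'}|q|\le C^{\deg q}\sup_E|q|$ for all polynomials $q$. For a real hypersurface, $E$ may be any compact neighborhood of a regular real point in the real locus.

**(F3)** (Passare and Rullgård, 2004.) If $q\ne0$ is a polynomial of degree at most $n$ in two variables, its amoeba $\{(\log|z_1|,\log|z_2|):q(z)=0,\ z_1z_2\ne0\}$ has area at most $\pi^2n^2/2$.

**(F4)** (Kellogg, 1928; Brudnyi and Ganzburg, 1973.) Let $B\subset\mathbb R^M$ be a ball of radius $s$, let $E\subset B$ have positive measure, and let $\deg q\le k$. Then
$$\sup_B|\nabla q|\le \frac{k^2}{s}\sup_B|q|,\qquad \sup_B|q|\le\Big(\frac{4M\operatorname{vol}B}{\operatorname{vol}E}\Big)^k\sup_E|q|.$$

**(F5)** (Newman, 1964; Beigel et al., 1995.) For fixed $\epsilon>0$, some rational function of degree $O(\log(1/\tau))$ is within $\epsilon$ of $\operatorname{sign}t$ on $\tau\le|t|\le1$.

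**(F6)** (Hironaka, 1964.) For a real polynomial $P\ne0$, there is a projective birational morphism $\varpi:X\to\mathbb A^M$ over $\mathbb R$, with $X$ smooth, that is an isomorphism over $\{P\ne0\}$. At each real point of $X$ there are regular local coordinates in which $P\circ\varpi$ is a unit times a monomial.

**(F7)** (Bochnak et al., 1998, Ch. 8; Raynaud, 1970, Ch. V.) Real-analytic germs at $\xi$ that are algebraic over $\mathbb R[x]$ form the henselization of the local ring at $\xi$. Each is therefore a unit times $F(x,\vartheta(x))$, where $F$ is a real polynomial and $\vartheta$ is an analytic root of some $Q\in\mathbb R[x][z]$ that is monic in $z$ and has $\partial_zQ(\xi,\vartheta(\xi))\ne0$.

The boundary $\partial K$ is a semialgebraic cone of dimension less than $M$. We fix a square-free homogeneous real polynomial $P$ that vanishes on it.

## Appendix C. Lower Bounds

Here $\mathsf D$ is the lower limit, which we may assume finite. Put
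$$\delta=\min\{\rho,\tfrac12\mathsf D(\rho)^{-1/2}\},\qquad\Lambda=\log(1/\delta)\ge L.$$

**Lemma C.1.** We have $\mathsf D(\rho)\ge2/\rho^2$. There is also an entire function $g$, real on $\mathbb R^M$, such that $|g(z)|\le Ce^{C|z|^2}$ and
$$\sigma(x)g(x)\ge\delta\quad\text{whenever } r\le|x|\le R\text{ and }\operatorname{dist}(x,\partial K)\ge\rho.\tag{1}$$

*Proof.* Let $\varphi_x$ be the density of $\mathcal N(x,I)$. Let $q_0$ be a finite mixture of such densities over $x\in K$ with $|x|\le R$, and $q_1$ a finite mixture over $A_\rho$.

Draw the means independently from the two mixing distributions. Averaging over these sequences preserves the FAP constraint and does not increase WADD, since all laws of finitely many observations have the same null sets. By (F1), $\mathsf D(\rho)\ge1/\mathrm{KL}(q_1\|q_0)$.

Take a point outside $K$ that has a nonzero nearest point $x_0$ in $K$, and rescale so that $r<|x_0|<R$. The segment between them contains a point of $A_\rho$ at distance $\rho$ from $x_0$. These two means give $\mathsf D(\rho)\ge2/\rho^2$.

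Next, $q_0(y)\ge w(y):=(2\pi)^{-M/2}e^{-(|y|+R)^2/2}$. In the Hilbert space $\mathcal H=L^2(dy/w)$,
$$\|q_1-q_0\|_{\mathcal H}^2\ge\chi^2(q_1\|q_0)\ge\mathrm{KL}(q_1\|q_0)\ge4\delta^2.$$
The differences $q_1-q_0$ form a convex set. Hence some real unit vector $f$ satisfies $\langle f,q_1-q_0\rangle\ge2\delta$ for all of them.

Subtracting a suitable bounded constant from $x\mapsto\langle f,\varphi_x\rangle$ gives (1). This function is entire, and a Gaussian integral gives $\|\varphi_z\|_{\mathcal H}\le Ce^{C|z|^2}$. ∎

A *wall point* is a real point with $P=0$ and $\nabla P\ne0$. Near it, $\sigma$ is constant on each side of $\{P=0\}$. Call the point *active* if the two values differ, and *inactive* otherwise. This status is locally constant.

**Lemma C.2.** If $K$ is not polynomial, some complex irreducible component of $\{P=0\}$ contains both active and inactive wall points.

*Proof.* Suppose not. Let $f$ be the product of the irreducible factors of $P$ that have active points. Each can be taken real, since otherwise its conjugate would be a second factor vanishing at a wall point.

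The function $\sigma\operatorname{sign}f$, defined off $\{P=0\}$, extends across every wall point as a locally constant function. The remaining set $\{P=0,\nabla P=0\}$ has codimension at least two, so its complement is connected. Thus $\sigma f$ has constant sign off $\{P=0\}$.

By Assumption 3.1, $K$ is the closure of its interior. By continuity, $f$ or $-f$ then describes $K$, a contradiction. ∎

**Lemma C.3.** If $K$ is not polynomial, then $\Lambda\ge cL^{3/2}$ for $r=0$, and $\Lambda\ge cL\sqrt{\log L}$ for $r>0$.

*Proof.* Take an active and an inactive point on one component. By homogeneity, we may assume that their norms lie in $(r,R)$. Choose a unit vector $e$ transversal to $\{P=0\}$ at both. Let $E_1$ and $E_0$ be small compact neighborhoods of the active and the inactive point in the real hypersurface.

Write $|q|_E=\sup_{E_0\cup E_1}|q|$. By (F2),
$$|q|_E\le C^{\deg q}\sup_{E_i}|q|\qquad(i=0,1).\tag{2}$$
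For $w\in E_0\cup E_1$ and small $t>0$, the points $w\pm te$ lie on opposite sides of the hypersurface, at distance at least $ct$ from $\partial K$.

*Step 1: truncate the total degree.* Set $\kappa=\rho^{1/2}$ if $r=0$, and $\kappa=1$ if $r>0$. By Cauchy's estimate, the homogeneous part of degree $j$ of $g(\kappa z)$ is at most
$$Ce^{CT^2}\big(\kappa(R+2)/T\big)^j$$
on the complex ball $|z|\le R+2$, for every $T>0$. Take $T=1$ if $r=0$, and $T=\sqrt j$ if $r>0$. The Taylor polynomial $p$ of $g(\kappa z)$ of degree
$$n=\lceil C\Lambda/L\rceil\quad(r=0),\qquad n=\lceil C\Lambda/\log L\rceil\quad(r>0)\tag{3}$$
then has error at most $\delta/4$ on that ball. In particular, $|p|\le C$ there.

*Step 2: truncate the transversal degree.* Write $p(w+te)=\sum_jp_j(w)t^j$. Each $p_j$ is a polynomial of degree at most $n$, and $|p_j|_E\le C$ by Cauchy's estimate. For $|t|\le\rho^{1/8}$, dropping the terms with
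$$j>m:=\lceil C\Lambda/L\rceil$$
changes the sum by at most $\delta/4$.

Now let $\rho^{1/4}\le t\le\rho^{1/8}$. The points $\kappa(w\pm te)$ are in the operating range, at distance at least $c\rho^{3/4}\ge\rho$ from $\partial K$. By (1), the truncated sum at $\pm t$ has sign $\sigma(w\pm te)$.

Let $p^{\rm ev}_t(w)$ and $p^{\rm odd}_t(w)$ be its parts with even and odd $j$. Then $|p^{\rm ev}_t|<|p^{\rm odd}_t|$ on $E_1$, and the reverse inequality holds on $E_0$. By (2),
$$C^{-n}\le |p^{\rm ev}_t|_E\big/|p^{\rm odd}_t|_E\le C^n.\tag{4}$$

*Step 3: find a dominant term.* Consider the upper envelope of the at most $m+1$ lines $s\mapsto\log|p_j|_E+js$ on $[-L/4,-L/8]$. One line, with index $j_0$, is maximal on an interval of length
$$2h=\frac{L}{8(m+1)}.$$
Let $\log t$ be the midpoint of this interval. Comparing the lines at its endpoints gives
$$|p_j|_Et^j\le e^{-h|j-j_0|}|p_{j_0}|_Et^{j_0}.$$
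If $h\ge2$, the terms with $j\ne j_0$ total at most $3e^{-h}<1/2$ times the dominant term. One of the two norms in (4) is then at least $e^h/6$ times the other. So $h\le Cn$ in every case, which means
$$L\le Cmn.$$
Substituting $m$ and (3) gives $\Lambda^2\ge cL^3$ for $r=0$, and $\Lambda^2\ge cL^2\log L$ for $r>0$. ∎

**Lemma C.4.** If $K$ has a corner, then $\Lambda\ge cL^2$.

*Proof.* Rescale so that $r<|\Phi(0)|<R$. The Łojasiewicz inequality for subanalytic functions (Bierstone and Milman, 1988) gives $\operatorname{dist}(\Phi(u),\partial K)\ge c|u_1u_2|^k$ on $[-1,1]^2$ for some $k\ge1$. With $\eta=1/(5k)$, inequality (1) applies to $\Phi(u)$ whenever $\rho^{2\eta}\le|u_1|,|u_2|\le\rho^\eta$.

The function $g\circ\Phi$ is holomorphic and bounded by $C$ on a fixed bidisc. Its Taylor polynomial $q$ of degree $n=\lceil C\Lambda/L\rceil$ therefore has the sign of $\sigma\circ\Phi$ at these points. For $t_1,t_2\in[\rho^{2\eta},\rho^\eta]$, the product of the four values $q(\pm t_1,\pm t_2)$ is negative.

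Suppose $q$ has no zero on the torus $|z_1|=t_1$, $|z_2|=t_2$. Then the number $\ell$ of zeros of $q(\cdot,z_2)$ in $|z_1|<t_1$ is the same for $z_2=t_2$ and $z_2=-t_2$. Nonreal zeros come in pairs, so $q(t_1,z_2)q(-t_1,z_2)$ has sign $(-1)^\ell$ for both choices. The product of the four values is then positive, a contradiction.

The amoeba of $q$ thus contains a square of side $\eta L$. By (F3), $n\ge cL$. ∎

## Appendix D. Upper Bounds

**Lemma D.1.** Algorithm 1 satisfies $\mathrm{FAP}\ge\gamma$ and $\mathrm{WADD}\le2b^2(\log\gamma+1)/\Delta^2$. Hence
$$\log\mathsf D(\rho)\le2\log(1/\delta)+Cn\log(2n).$$

*Proof.* We have $|p(x)|\le\|p\|\max(1,|x|_\infty)^n$. The product in step 1 is at most $\min(1,n/|x|_\infty)^{2n}$, and it is at least $(5/6)^{2Mn}$ for $|x|\le R$. So $|g|\le1$ everywhere, $g\le0$ on $K$, and $g\ge\Delta$ on $A_\rho$.

The spectrum of $g$ lies in $[-2,2]^M$. Therefore $\mathbb E(g*\psi)(y_t)=g(\mu_t)$. Also $|g*\psi|\le b$.

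Before the change, Hoeffding's lemma gives $\mathbb Ee^{X_t}\le1$. Define $S_0=0$ and $S_t=(1+S_{t-1})e^{X_t}$. Then $S_t\ge e^{V_t}$ for $t\ge1$, and $S_t-t$ is a supermartingale. Optional stopping gives $\mathbb ET\ge\gamma$.

After the change, $\mathbb EX_t\ge\Delta^2/(2b^2)$, $X_t\le1$, and $V_t\ge\sum_{i=\nu}^tX_i$. Optional stopping at the first time this sum reaches $\log\gamma$ gives the delay bound. ∎

It is enough to find polynomials with the correct sign away from a fixed hypersurface. Given a fixed nonzero polynomial $Z$ of degree at most $d$, where $d\ge1$, put
$$\tau=\rho^{d(M+1)},\qquad G=\{x\in\Omega:|Z(x)|\ge\tau\}.$$

**Lemma D.2.** Suppose $\deg p\le n$, $1\le n\le L^2$, and $\sigma p>0$ on $G$.

(a) There is a separator of degree $O(n)$ and margin at least $\rho^{Cn}$ that is negative on $K\setminus\{0\}$. Hence $\log\mathsf D(\rho)\le CnL$.

(b) If $r>0$ and $\sigma p\ge\delta\|p\|$ on $G$, then $\log\mathsf D(\rho)\le2\log(1/\delta)+Cn\log(2n)$.

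*Proof.* After halving $c_0$, we may take $v$ in Assumption 3.1 to be polynomial. Let $s=c\rho$ with $c$ small, and let $\bar p(x)$ be the average of $p$ over $B_x=B(x+sv(x),c_0s)$. Then $\bar p$ is a polynomial of degree $O(n)$ with $\|\bar p\|\le C^n\|p\|$.

Let $x$ be a unit vector that either lies in $K$ or has distance at least $\rho/R$ from $K$. Then $B_x\subset\Omega$, and $\sigma=\sigma(x)$ throughout $B_x$.

By the second inequality in (F4), $\operatorname{vol}(\Omega\setminus G)\le C\tau^{1/d}$. So $G$ misses at most a fraction $C\rho$ of $B_x$. By the first inequality, $|p|\ge\frac12\sup_{B_x}|p|$ on a fraction at least $(4n^2)^{-M}$ of $B_x$. Since $n\le L^2$,
$$\sigma(x)\bar p(x)\ge cn^{-2M}\sup_{B_x}|p|.$$
This supremum is at least $\rho^{Cn}\|p\|$, by (F4) and the coefficient bound $\|p\|\le C^n\sup_{|x|\le2}|p|$. In case (b) it is at least $\delta\|p\|$.

The polynomial $\bar p(x)+\bar p(-x)$ has only homogeneous parts of even degree. Multiply them by powers of $|x|^2$ to obtain a homogeneous polynomial of degree $O(n)$ with the same values on the unit sphere. Its norm is at most $C^n\|p\|$. Since $K=-K$, it is negative on $K\setminus\{0\}$.

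Every $\mu\in A_\rho$ has $|\mu|\ge\max(r,\rho)$ and $\operatorname{dist}(\mu/|\mu|,K)\ge\rho/R$. The margin is thus at least $\rho^{Cn}$ in (a) and $\delta e^{-Cn}$ in (b). Apply Lemma D.1. ∎

Below, $Z$ is always a product of fixed nonzero polynomials, each scaled to have modulus at most $1$ on $\Omega$. Every factor then has modulus at least $\tau$ on $G$.

**Lemma D.3.** In every case, $\log\mathsf D(\rho)\le CL^2$. If $K$ is polynomial, $\log\mathsf D(\rho)\le CL$.

*Proof.* Let $f_1,\dots,f_k$ be the nonzero polynomials in a semialgebraic description of $K$, and take $Z=\prod f_i$. On $G$, $\sigma$ is a fixed multilinear function of the signs of the $f_i$.

Substitute the approximations (F5), with $\epsilon$ small, and multiply by the squares of their denominators. This gives a polynomial of degree $O(L)$ with sign $\sigma$ on $G$. Apply Lemma D.2(a).

If a polynomial $f$ describes $K$, apply the same lemma with $p=Z=f$. ∎

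The last two constructions use the scales $s_j=\tau^{j/m}$, $1\le j\le m$. For $\tau\le|t|\le1$, choose $j$ with $s_j\le|t|\le s_j\tau^{-1/m}$. Its term alone shows that
$$\sum_{j=1}^m\frac{s_j|t|}{t^2+s_j^2}\ge\tfrac12\tau^{1/m}.\tag{5}$$
The sum is always at most $m/2$.

We also need weights. Suppose finitely many balls $B(\xi_a,r_a)$ cover a compact set. For a small fixed $\epsilon>0$, put
$$\chi_a(z)=1+\epsilon(2r_a^2-|z-\xi_a|^2).\tag{6}$$
On the compact set, $\chi_a$ is nonnegative. It is at least $1$ in $B(\xi_a,r_a)$, and at most $e^{-c}$ outside $B(\xi_a,2r_a)$.

**Lemma D.4.** If $K$ has no corner, then $\log\mathsf D(\rho)\le CL^{3/2}$.

*Proof.* Apply (F6) to $P$. Real projective space embeds in a Euclidean space by $z\mapsto zz^T/|z|^2$. We may therefore regard the real points of $\varpi^{-1}(\Omega)$ as a compact set $X_0$ in a Euclidean space, and $\iota=\varpi^{-1}$ as a rational map. Let $J$ be a common denominator of $\iota$.

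At $\xi\in X_0$, take the coordinates $u_1,\dots,u_M$ of (F6). The function $\sigma\circ\varpi$ is constant on each small open orthant, so it defines a sign function on $\{\pm1\}^M$.

The product of this function over every two-dimensional face of the cube is $1$. Otherwise, fixing the other coordinates at small nonzero values would give a corner. The effect of flipping one coordinate is thus independent of the others. It follows that $\sigma\circ\varpi$ is, near $\xi$, the sign of plus or minus a monomial in the $u_i$.

This signed monomial is a rational function of $x$. Multiplying its numerator by its denominator gives a nonzero polynomial. By compactness, we obtain finitely many balls $B(\xi_a,r_a)$ covering $X_0$, and nonzero polynomials $f_a$, such that
$$\sigma(x)f_a(x)\ge0\quad\text{if } P(x)J(x)\ne0\text{ and }\iota(x)\in B(\xi_a,2r_a).$$

Take $Z=PJ\prod_af_a$ and define
$$\Psi(x)=\sum_a\chi_a(\iota(x))^\ell\sum_{j=1}^m\frac{s_jf_a(x)}{f_a(x)^2+s_j^2}.$$
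Let $x\in G$. Every term with $\iota(x)\in B(\xi_a,2r_a)$ has the correct sign. By (5) and (6), one of them has modulus at least $\tau^{1/m}/2$. The remaining terms total at most $Cme^{-c\ell}$. So $\sigma\Psi>0$ on $G$ for $\ell=\lceil C(m+L/m)\rceil$.

Multiplying by $J^{2\ell}\prod_{a,j}(f_a^2+s_j^2)$ gives a polynomial of degree $O(m+L/m)$ with sign $\sigma$ on $G$. Take $m=\lceil\sqrt L\rceil$ and apply Lemma D.2(a). ∎

**Lemma D.5.** If $K$ is analytic and $r>0$, then $\log\mathsf D(\rho)\le CL\sqrt{\log L}$.

*Proof. Step 1: an algebraic local description.* Let $f$ be analytic and describe $K$ near $\xi\in\Omega$. In the factorial ring of real-analytic germs, write $f=f'f''$, where each irreducible factor of $f'$ divides $P$, and $f''$ is coprime to $P$.

The function $\sigma\operatorname{sign}f'$ is locally constant off $\{P=0\}$, and $\operatorname{sign}f''$ is locally constant off $\{f''=0\}$. The two agree where both are defined. The set $\{P=f''=0\}$ has codimension at least two, so both functions are constant near $\xi$. Hence $f'$ or $-f'$ describes $K$ there.

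Choose linear coordinates in which $P$ is monic in $x_M$, up to a constant. By Weierstrass preparation, each factor of $f'$ is a unit times a monic polynomial in $x_M$ whose roots are roots of $P$. Thus $f'$ is algebraic up to a unit.

By (F7), some $F(x,\vartheta(x))$ describes $K$ near $\xi$, where $\vartheta$ is a simple analytic root of a monic polynomial $Q$. We may take $Q$ irreducible, of degree $k$ in $z$.

For $x\in\Omega$, list the complex roots $\vartheta_1,\dots,\vartheta_k$ of $Q(x,\cdot)$, with $\vartheta_1=\vartheta$ near $\xi$. Put $f_i=F(x,\vartheta_i)$, scaled so that $|f_i|\le1$ on $\Omega$. By irreducibility, $Z_\xi=\prod_if_i$ is a nonzero polynomial. Also $|f_1|\ge|Z_\xi|$.

*Step 2: symmetrize over the roots.* For $0<s\le1$ and $0\le\alpha<k$, set
$$N_s=\int_1^2\prod_i(f_i^2+\lambda^2s^2)\,d\lambda,\qquad T_{s,\alpha}=\int_1^2\sum_i\vartheta_i^\alpha sf_i\prod_{l\ne i}(f_l^2+\lambda^2s^2)\,d\lambda.$$
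These expressions are symmetric in the roots. They are therefore real polynomials in $x$, with degrees and norms bounded independently of $s$.

The integrand of $N_s$ is nonnegative, because nonreal roots come in conjugate pairs. For at least half of the values $\lambda\in[1,2]$, we have $|\lambda s-|f_i||\ge s/(4k)$ for all $i$. For those values, $|f_i^2+\lambda^2s^2|\ge c(|f_i|^2+s^2)$. Consequently, on $\Omega$,
$$N_s\asymp\prod_i(|f_i|^2+s^2)\ge s^{2k},\qquad|T_{s,\alpha}|\le CN_s.\tag{7}$$

Define analytic functions $h_\alpha$ near $\xi$ by
$$\sum_{\alpha<k}h_\alpha(x)z^\alpha=\frac{Q(x,z)}{(z-\vartheta(x))\,\partial_zQ(x,\vartheta(x))}.$$
This polynomial in $z$ equals $1$ at $\vartheta_1$ and $0$ at the other roots. Hence
$$\sum_\alpha h_\alpha T_{s,\alpha}=sf_1\int_1^2\prod_{l\ne1}(f_l^2+\lambda^2s^2)\,d\lambda.$$
The argument for (7) shows that the last integral is at least $c\prod_{l\ne1}(|f_l|^2+s^2)$.

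Put $Y_\alpha=\sum_{j=1}^mT_{s_j,\alpha}/N_{s_j}$. By (7), $|Y_\alpha|\le Cm$ on all of $\Omega$. By (5),
$$\sigma\sum_\alpha h_\alpha Y_\alpha\ge c\tau^{1/m}\quad\text{near }\xi,\text{ wherever }|Z_\xi|\ge\tau.\tag{8}$$

*Step 3: approximate and combine.* The functions $h_\alpha$ do not depend on $\rho$. On a small fixed ball $B(\xi,2r_\xi)$, their Taylor polynomials of degree $n$ have error at most $C2^{-n}$. These polynomials have norm at most $C^n$.

Take $n=\lceil C(m+L/m)\rceil$, and let $\Psi_\xi$ be the sum in (8) with the $h_\alpha$ replaced by their Taylor polynomials. Then $\Psi_\xi$ still satisfies (8) on that ball, with a smaller $c$. Moreover, $|\Psi_\xi|\le e^{Cn}$ on $\Omega$.

Cover $\Omega$ by finitely many of the balls $B(\xi_a,r_{\xi_a})$, and take $Z=\prod_aZ_{\xi_a}$. With the weights (6) and a sufficiently large integer multiple $\ell$ of $n$,
$$\sigma\sum_a\chi_a^\ell\Psi_{\xi_a}\ge c\tau^{1/m}\quad\text{on }G.$$
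Multiply this sum by the $O(m)$ denominators $N_{s_j}$ from all the balls. The result is a polynomial $p$ of degree $O(n)$ and norm at most $e^{Cn}$. By (7), $\sigma p\ge\tau^{Cm}$ on $G$. Lemma D.2(b) gives
$$\log\mathsf D(\rho)\le C\big(mL+n\log(2n)\big).$$
Take $m=\lceil\sqrt{\log L}\,\rceil$. ∎

## Appendix E. Proofs of the Main Results

**Lemma E.1.** If $M=3$ and $K$ has no corner, then $K$ is analytic.

*Proof.* Since $K$ is a cone, it suffices to work in an affine plane through a given point $\xi\ne0$ that misses the origin. If $P(\xi)\ne0$, a constant describes $K$ near $\xi$. Otherwise choose plane coordinates centered at $\xi$ in which $P$ is monic in the second variable, up to a constant.

Each real branch of $\{P=0\}$ has an analytic Puiseux parametrization $\Gamma(u)$. Its two halves, $u>0$ and $u<0$, consist of wall points. Suppose one half is active and the other inactive. Distinct roots of $P(x_1,\cdot)$ are separated by at least a fixed power of $|x_1|$ for small $x_1$. So for large $k$ and small $\epsilon$, the map
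$$\Phi(u)=\Gamma(\epsilon u_1)+\big(0,(\epsilon u_1)^{2k}u_2\big)$$
avoids $\{P=0\}$ off the axes. The sign $\sigma\circ\Phi$ changes with $u_2$ for exactly one sign of $u_1$. This is a corner, contrary to the hypothesis.

Every branch is therefore wholly active or wholly inactive. Let $f$ be the product of the irreducible analytic equations of the active branches. As in Lemma C.2, $\sigma\operatorname{sign}f$ extends to a constant on a punctured disc. Hence $f$ or $-f$ describes $K$ there. ∎

**Proof of Theorems 6.1 and 6.2.** Lemma C.1 gives $\log\mathsf D\ge2L$. Any lower bound on $\Lambda$ that grows faster than $L$ is also, up to a constant, a lower bound on $\log\mathsf D$.

Case 1 follows from Lemmas C.1 and D.3. Case 3 follows from Lemmas C.4 and D.3. The two rates are incompatible, so these cases are disjoint.

In case 2, Lemma C.3 gives the lower bounds and Lemma D.4 gives the upper bound $CL^{3/2}$. Lemmas D.5 and E.1 give the remaining assertions. ∎

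**Proof of Corollary 6.3.** Take $r=0$ and $R=2$. The separators from Lemmas D.2–D.4 give the upper bounds on the degree.

Conversely, let $p$ have the stated signs and the least possible degree $n$, so that $n=O(L)$. Take $Z=P$ and $\rho'=\rho^{1/(2d(M+1))}$, where $d=\deg P$. The set $G$ associated with $\rho'$ has distance at least $c\sqrt\rho\ge\rho$ from $\partial K$. Hence $\sigma p>0$ on it.

Lemma D.2(a) gives $\log\mathsf D(\rho')\le CnL$. Since $\log(1/\rho')\asymp L$, Theorem 6.1 gives the three lower bounds on $n$. ∎
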